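# Limits of adaptive non-parametric estimation in the presence of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a density or a regression function of unknown smoothness can be estimated in $L^2$ from absolutely regular observations, however slowly they mix. For every known bound on the mixing coefficients we identify the minimax rate and the exact price of adaptation to the smoothness, up to an explicit remainder which is sharp or negligible for the usual decay rates. This price can be unbounded although the coefficients are summable. For a density whose smoothness and polynomial mixing rate are both unknown, we characterise all families of polynomial rates that a single estimator can attain. The criterion consists of explicit inequalities between pairs of models, and it shows that ignorance of the mixing rate can cost a power of the sample size. All upper bounds come from one blockwise procedure, which estimates the direction of a block of Fourier coefficients and its length on different parts of the sample.

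## 1 Introduction

Let $f\in L^2[0,1]$ be the marginal density, or the regression function, of a stationary sequence with $\beta$-mixing coefficients $(\beta_k)$. Asin and Johannes (2016) construct an orthogonal series estimator which uses neither the smoothness of $f$ nor $(\beta_k)$ and attains the minimax rate for independent data. For $\beta_k\le k^{-s}$ their theorems require $s>4$ in density estimation, and $s>8$ together with six error moments in regression. They also require square integrable joint densities. Our aim is to replace such sufficient conditions by a description of what is attainable at every mixing rate.

The main result, Theorem 4.4, concerns densities of Sobolev smoothness $p>1/2$ and arbitrary $s>0$. Put
$$\gamma(s):=1\wedge\frac{2s}{1+s},\qquad \alpha(p,s):=\gamma(s)\,\frac{2p}{2p+1}.$$
Given any family of models $(p_i,s_i)$ and target exponents $\alpha_i>0$, there is one estimator with risk at most $n^{-\alpha_i+o(1)}$ in each model if and only if
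$$\alpha_i\le s_i\quad\text{and}\quad \alpha_i\wedge\alpha_j\le\alpha(p_i,s_j)\qquad\text{for all }i,j.$$
The second constraint pairs the smoothness of one model with the dependence of another. For finite families with all $s_i\ne1$ we also decide exactly when the $o(1)$ can be removed.

Theorem 3.4 treats a known bound $\beta_k\le w_k$, for an arbitrary sequence $w$ and general ellipsoids. It gives the adaptive rate including its logarithmic factors. As a by-product, the conclusion of Asin and Johannes holds for a modified estimator for every $s>1$, with two error moments and no condition on joint densities (Corollary 4.1).

Among earlier results, Viennet (1997) obtains the independent rate for known smoothness when $\sum_k\beta_k<\infty$. Adaptive density estimators are due to Comte and Merlevède (2002) for $s>4$ and to Lerasle (2009, 2011) for $s>3$. Regression is treated by Baraud, Comte and Viennet (2001). Ammous, Dedecker and Duval (2023) adapt under strong mixing, with a logarithmic loss and a threshold involving the mixing coefficients. For $s<1$, Dedecker and Merlevède (2017) give the non-adaptive upper bound $n^{-2ps/(2p+1)}$ under a weaker notion of dependence, and the exponent $s/(1+s)$ appears in the maximal inequalities of Deb and Mukherjee (2024). We know of no published lower bound for adaptation in the setting considered here.

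Several of our tools are borrowed. Medians of block means, and their version for vectors, go back to Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016). They are applied to mixing data by Lerasle and Oliveira (2011) and by Lovas and Tukora (2026). For blockwise shrinkage see Cai (1999). The two-point argument for the price of adaptation is that of Lepski (1990) and Brown and Low (1996). Our least favourable processes are built on the infinite-server queue, a classical model of long memory (Cox, 1984).

Section 2 introduces the models and the blockwise estimator. Sections 3 and 4 deal with a known and an unknown mixing rate, respectively. Proofs are collected in the Appendix.

## 2 Model assumptions and notations

### 2.1 Assumptions and notations

We write $\|\cdot\|$ for both the $L^2[0,1]$ norm and the Euclidean norm. Let $\{\phi_j\}_{j\ge1}$ be an orthonormal system, and let $f=f_\circ+\sum_j\theta_j\phi_j$, where $f_\circ$ is known and orthogonal to all $\phi_j$. Regularity is expressed by the ellipsoids
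$$\mathcal F_{\mathfrak a}^r:=\Big\{f:\ \sum_j\theta_j^2/\mathfrak a_j\le r^2\Big\}.$$
We assume throughout:

**(A1)** There is $\tau\ge1$ with $\|\sum_{j\le m}\phi_j^2\|_\infty\le\tau^2m$ for all $m$.

**(A2)** The sequence $\mathfrak a$ is positive and non-increasing, and $\mathfrak a_m\le\mathfrak A^2/m$ for some $\mathfrak A\ge1$.

Asin and Johannes assume $\|\sum_j\mathfrak a_j\phi_j^2\|_\infty\le\mathfrak A^2$, which gives (A2) upon integration. For $\mathfrak a_j=j^{-2p}$ with $p>1/2$ we write $\mathcal F_p^r$.

Upper bounds hold for every system satisfying (A1). **Lower bounds are stated for the trigonometric basis** in its natural order, with the constant function removed in density estimation.

### 2.2 Observations

We observe $Z_i=(Y_i,U_i)$, $1\le i\le n$, with $Y_i=V_i+\sigma\epsilon_i$. The process $(V_i,U_i)_{i\in\mathbb Z}$ is strictly stationary with values in $\mathbb R\times[0,1]$. The $\epsilon_i$ are iid., centred, of variance one and independent of this process. For a fixed $M\ge2$ we assume that $|V_0|$, $\sigma$ and the density of $U_0$ are bounded by $M$.

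**Non-parametric regression.** Here $U_0$ is uniform, $f(U_0)=\mathbb E[V_0\mid U_0]$ and $f_\circ=0$. The model of Asin and Johannes is the case $V_i=f(U_i)$. We allow in addition a bounded dependent error $V_i-f(U_i)$.

**Non-parametric density estimation.** Here $Y_i=V_i=1$, the variable $U_0$ has density $f$, and $f_\circ=1$.

In both models $\theta_j=\mathbb E[Y_0\phi_j(U_0)]$. Under the assumptions of Asin and Johannes one may take $M=\max(2,\sigma,1+r\mathfrak A)$.

For $k\ge1$, let $\beta_k$ be the total variation distance between the joint law of $(V_i,U_i)_{i\le0}$ and $(V_i,U_i)_{i\ge k}$ and the product of their laws. It also bounds the corresponding coefficient of $(Z_i)$. An *envelope* is a non-increasing sequence $w=(w_k)_{k\ge0}$ with $w_0=1$ and limit zero. We set
$$\mathcal R[\tilde f\,|\,\mathcal F,w]:=\sup\mathbb E\|\tilde f-f\|^2,$$
where the supremum runs over all laws of the model with $f\in\mathcal F$ and $\beta_k\le w_k$ for all $k\ge1$. Finally, $w^s_k:=(1+k)^{-s}$. The envelope $w^\infty:=(1,0,0,\dots)$ corresponds to independence, and $\gamma(\infty):=1$.

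### 2.3 Methodology and background

The envelope enters our rates through
$$\Delta(m,N):=\inf_{q\ge1}\Big\{\frac1N\sum_{k=0}^{q-1}\Big(w_k\wedge\frac1m\Big)+w_q^2\Big\},\qquad m\ge1,\ N>0,$$
where $q$ is an integer. This function is non-increasing in both arguments, $m\Delta(m,N)$ is non-decreasing in $m$, and
$$\Delta(m,N/x)\le x\,\Delta(m,N)\qquad\text{for }x\ge1.\tag{2.1}$$

Fix $B\subset\{1,\dots,m\}$ and put $\theta_B:=(\theta_j)_{j\in B}$. A *stretch* is a set $T$ of consecutive times. Let $\bar\theta(T)$ be the average of $(Y_i\phi_j(U_i))_{j\in B}$ over $i\in T$.

**Lemma 2.1.** *Let $c_0:=19M^3\tau^2$. For a stretch $T$ of length $N$ and a unit vector $u\in\mathbb R^B$,*
$$\big(\mathbb E\|\bar\theta(T)-\theta_B\|\big)^2\le c_0\,m\Delta(1,N),\qquad\big(\mathbb E|\langle\bar\theta(T)-\theta_B,u\rangle|\big)^2\le c_0\,m\Delta(m,N).$$

The error in one direction can thus be much smaller than the total error. Our estimator is designed so that a high confidence level is needed in one direction only.

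Call $\psi:\mathbb R\to\mathbb R$ a *shrinkage function* if it is odd, non-decreasing and $1$-Lipschitz. Given such a $\psi$ and an integer $K$ with $3\le K\le n/16$, put $N_0:=\lfloor n/20\rfloor$ and $N:=\lfloor n/(16K)\rfloor$.

1. *Direction.* Compute $\bar\theta$ on the five stretches $\{(2i-2)N_0+1,\dots,(2i-1)N_0\}$, $1\le i\le5$. Let $\tilde\theta$ be the first of these five vectors that minimises the radius of the smallest closed ball centred at it and containing three of them. Put $\hat u:=\tilde\theta/\|\tilde\theta\|$, or a fixed unit vector if $\tilde\theta=0$.
2. *Length.* Compute $\langle\bar\theta,\hat u\rangle$ on the stretches $\{n-(2i-1)N+1,\dots,n-(2i-2)N\}$, $1\le i\le4K$. Let $\hat y$ be the $2K$-th smallest value.
3. *Shrinkage.* Put $\hat\theta_B:=\psi(\hat y)\,\hat u$.

**Proposition 2.2.** *Let $c_1:=2^{13}c_0$ and $\lambda:=c_1m\Delta(m,n/K)$. Suppose that $\|\theta_B\|\le\rho$ and $|\psi|\le\rho$. The following bounds hold with $C=C(\tau,M)$.*

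*(i) If $|\psi(x)-x|^2\le t$ for $|x|\le\|\theta_B\|$, then*
$$\mathbb E\|\hat\theta_B-\theta_B\|^2\le C\{m\Delta(1,n)+\lambda+t+\rho^2w_N\}.$$

*(ii) If $0<t\le\infty$ and $\psi(x)^2\le b$ for $x^2\le t$, then*
$$\mathbb E\|\hat\theta_B-\theta_B\|^2\le C\{\|\theta_B\|^2+b\wedge\lambda+\lambda(\lambda/t)^{K/2-1}+\rho^2w_N\}.$$

Every estimator below has the form $\hat f=f_\circ+\sum_j\hat\theta_j\phi_j$. The procedure is applied to disjoint blocks, and all remaining coefficients are set to zero.

## 3 Dependent observations with known mixing rate

This section covers both models. With $L(m):=1+\log_2m$ define
$$v_m:=m\Delta(1,n),\qquad\Lambda_m:=m\Delta\big(m,n/L(m)\big),\qquad v_m^{\rm ad}:=v_m+\Lambda_m,$$
$$R_n:=\min_m(\mathfrak a_m\vee v_m),\qquad R_n^{\rm ad}:=\min_m(\mathfrak a_m\vee v^{\rm ad}_m),\qquad\bar w_n:=\sum_{1\le l\le L(n)}l^{-3}w_{\lceil n/(96l)\rceil}.$$
The sequence $v^{\rm ad}$ is non-decreasing, and (2.1) gives
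$$v^{\rm ad}_{2m}\le4v^{\rm ad}_m,\qquad m/n\le mv_1\le v_m^{\rm ad}\le2mL(m)v_1.\tag{3.1}$$
Let $m_n$ be the largest $m$ with $v_m^{\rm ad}\le\mathfrak a_m$. It exists for large $n$, tends to infinity, and is at most $\mathfrak A\sqrt n$. By monotonicity and (3.1),
$$v^{\rm ad}_{m_n}\le R_n^{\rm ad}\le4v^{\rm ad}_{m_n},\qquad\mathfrak a_{m_n+1}\le4v^{\rm ad}_{m_n}.\tag{3.2}$$
The same statements hold for $v$ and $R_n$, with the corresponding index.

**Proposition 3.1 (Upper bound).** *Use the single block $\{1,\dots,m\}$, $K=3$, and the projection onto $[-r\mathfrak A,r\mathfrak A]$ as shrinkage function. For $n\ge48$ and $C=C(\tau,M,r,\mathfrak A)$,*
$$\mathcal R[\hat f\,|\,\mathcal F^r_{\mathfrak a},w]\le C(\mathfrak a_{m+1}+v_m+\bar w_n).$$

This follows from Proposition 2.2(i) with $t=0$, since $\lambda\le3c_1v_m$ and $w_N\le\bar w_n$.

**Proposition 3.2 (Lower bound).** *There is $c=c(r,\mathfrak A,\mathfrak a_1)>0$ such that for every envelope, every estimator $\tilde f$, and all $n\ge1$, $m\ge4$ and $\varepsilon\in(0,1]$:*

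*(i) $\mathcal R[\tilde f\,|\,\mathcal F^r_{\mathfrak a},w]\ge c\,(\mathfrak a_m\wedge v_m)$;*

*(ii) $\mathcal R[\tilde f\,|\,\mathcal F^r_{\mathfrak a},w]+m^\varepsilon\,\mathcal R[\tilde f\,|\,\{f_\circ\},w]\ge c\,\varepsilon\,(\mathfrak a_m\wedge\Lambda_m)$;*

*(iii) $\mathcal R[\tilde f\,|\,\mathcal F^r_{\mathfrak a},w]\ge c\,w_{2n}$.*

**Partially data-driven estimator.** A *penalty* is a positive non-decreasing sequence with $\operatorname{pen}(2m)\le4\operatorname{pen}(m)$ and $\operatorname{pen}(4m^2)\ge2\operatorname{pen}(m)$. Both $m/n$ and, by (3.1), $v_m^{\rm ad}$ are penalties.

Let $\bar d$ be the largest power of two not exceeding $n$. Put $d_{-1}:=0$ and $d_0:=1$. As long as $d_\ell<\bar d$, let $d_{\ell+1}$ be the minimum of $\bar d$ and the smallest power of two $d$ with $\operatorname{pen}(d)\ge2\operatorname{pen}(d_\ell)$. Given $\rho>0$, we use on the block $B_\ell:=\{d_{\ell-1}+1,\dots,d_\ell\}$ the parameters
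$$K_\ell:=2L(d_\ell)+1,\qquad\psi_\ell(x):=\operatorname{sign}(x)\min\Big\{\rho L(d_\ell)^{-3/2},\ \big(|x|-\sqrt{\operatorname{pen}(d_\ell)}\big)_+\Big\}.$$
Denote the resulting estimator by $\hat f_{\rm pen}$. For $\kappa\ge1$ and $m_\circ\ge1$ consider the conditions:

**(C1)** $v^{\rm ad}_m\le\kappa\operatorname{pen}(m)$ for all $m$.

**(C2)** $12c_1\Lambda_m\le\operatorname{pen}(m)$ for all $m\ge m_\circ$.

**Proposition 3.3.** *Assume (C1) and (C2), $n\ge500$, $f\in\mathcal F^r_{\mathfrak a}$ and $\rho\ge9r\mathfrak A$. For $m_\circ\le m\le n/2$ and $C=C(\tau,M)$,*
$$\mathbb E\|\hat f_{\rm pen}-f\|^2\le C\Big\{\sum_{j>m}\theta_j^2+\kappa\operatorname{pen}(m)+\rho^2\bar w_n\Big\}.$$

**Theorem 3.4.** *Let $w$ be any envelope. The following statements hold for all sufficiently large $n$, with constants $c,C>0$ not depending on $n$ or $w$.*

*(i) The minimax risk satisfies*
$$c(R_n+w_{2n})\le\inf_{\tilde f}\mathcal R[\tilde f\,|\,\mathcal F^r_{\mathfrak a},w]\le C(R_n+\bar w_n).$$

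*(ii) Take $\operatorname{pen}=12c_1v^{\rm ad}$, which does not involve $\mathfrak a$. For every ellipsoid with $9r\mathfrak A\le\rho$,*
$$\mathcal R[\hat f_{\rm pen}\,|\,\mathcal F^r_{\mathfrak a},w]\le C(R_n^{\rm ad}+\rho^2\bar w_n),\qquad\mathcal R[\hat f_{\rm pen}\,|\,\{f_\circ\},w]\le C(R_n^{\rm ad}/m_n+\rho^2\bar w_n).$$

*(iii) For every estimator $\tilde f$ and every $\varepsilon\in(0,1]$,*
$$\mathcal R[\tilde f\,|\,\mathcal F^r_{\mathfrak a},w]+m_n^\varepsilon\,\mathcal R[\tilde f\,|\,\{f_\circ\},w]\ge c\,\varepsilon\,(R_n^{\rm ad}+w_{2n}).$$

If $kw_k$ is bounded, then $\bar w_n=O(1/n)$ and the remainders are negligible. If $kw_k$ is non-decreasing up to a constant factor, then $\bar w_n\asymp w_{2n}$. In either case the bounds match.

Part (iii) identifies $R_n^{\rm ad}$ as the adaptive rate. Suppose an estimator has risk $o(R_n^{\rm ad})$ on $\mathcal F^r_{\mathfrak a}$ along a subsequence. Its risk at $f_\circ$, and hence on every smoother ellipsoid, is then at least $m_n^{-o(1)}R_n^{\rm ad}$ along that subsequence.

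**Illustration 1.** On $\mathcal F_p^r$, with $\nu:=2p/(2p+1)$, the rates including the remainders are as follows.

| order of $w_k$ | minimax rate | adaptive rate |
|---|---|---|
| $k^{-s}$, $s>1$, or $k^{-1}(\log k)^{-b}$, $b\ge2$ | $n^{-\nu}$ | $n^{-\nu}$ |
| $k^{-1}(\log k)^{-b}$, $1<b<2$ | $n^{-\nu}$ | $\big((\log n)^{2-b}/n\big)^\nu$ |
| $k^{-1}$ | $(\log n/n)^\nu$ | $\big((\log n)^2/n\big)^\nu$ |
| $k^{-s}$, $s<1$ | $n^{-\alpha(p,s)}+n^{-s}$ | $(\log n/n)^{\alpha(p,s)}+n^{-s}$ |

## 4 Dependent observations with unknown mixing rate

**Fully data-driven estimator.** We begin with the consequence of Proposition 3.3 that has the form of the theorems of Asin and Johannes. The estimator in it depends on none of $\mathfrak a$, $r$, $w$, $M$ and $\sigma$.

**Corollary 4.1.** *Take $\operatorname{pen}(m)=m/n$ and $\rho^2=\log n$. If $\sum_{k\ge q}w_k=o(1/\log q)$, then in both models and for every ellipsoid*
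$$\mathcal R[\hat f_{\rm pen}\,|\,\mathcal F^r_{\mathfrak a},w]=O\Big(\min_m(\mathfrak a_m\vee m/n)\Big).$$

Once long-range dependence is admitted, different models compete with each other. The rest of this section describes that competition.

### 4.1 Non-parametric density estimation

Fix $r>0$ and a family $(p_i,s_i,\alpha_i)_{i\in I}$ with $p_i>1/2$, $s_i\in(0,\infty]$ and $\alpha_i>0$. Write $\mathcal R_i[\tilde f]:=\mathcal R[\tilde f\,|\,\mathcal F^r_{p_i},w^{s_i}]$. We ask whether one estimator can achieve the rate $n^{-\alpha_i}$ in every model $i$. The estimator may depend on the family and on $r$, but not on the index of the true model. Consider the conditions:

**(E1)** $\alpha_i\le s_i\wedge\alpha(p_i,s_i)$ for all $i$.

**(E2)** $\alpha_i\wedge\alpha_j\le\alpha(p_i,s_j)$ for all $i,j$.

**(E3)** $\alpha_i<\alpha(p_i,s_j)$ whenever $s_j<1$ and $\alpha_i<\alpha_j$.

Put $\gamma_i:=\alpha_i(2p_i+1)/(2p_i)$. For each power of two $m\le n$, we use on the block $\{m,\dots,2m-1\}$ the shrinkage function
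$$\psi_m(x):=\operatorname{sign}(x)\,\sup_{i\in I}\,\min\big\{rm^{-p_i},\ (|x|-\sqrt{t_{im}})_+\big\},\qquad t_{im}:=\ell_n\,m\,n^{-\gamma_i}.\tag{4.1}$$
Each model may thus retain a signal above its own threshold, but only up to the size that its own smoothness permits. Call this estimator $\hat f_I$.

**Proposition 4.2 (Upper bound).** *Assume (E1) and (E2).*

*(i) With $\ell_n=(\log n)^3$ and $K=\lceil\log n\rceil+2$, we have $\mathcal R_i[\hat f_I]=O(n^{-\alpha_i}(\log n)^3)$ for each $i$.*

*(ii) Suppose in addition that $I$ is finite, that all $s_i\ne1$, and that (E3) holds. With $\ell_n=1$ and a sufficiently large constant $K$, we have $\mathcal R_i[\hat f_I]=O(n^{-\alpha_i})$ for each $i$.*

The matching obstruction is that a dependent sample from the uniform density can behave exactly like an independent sample from a rough density.

**Proposition 4.3 (Lower bound).** *There is $c=c(r,\mathfrak A)>0$ such that for every envelope $w$, every estimator $\tilde f$, and all $m\ge4$ and $1\le q\le n$,*
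$$\mathcal R[\tilde f\,|\,\mathcal F^r_{\mathfrak a},w^\infty]+e^{nw_q/q}\,\mathcal R[\tilde f\,|\,\{f_\circ\},w]\ge c\,(\mathfrak a_m\wedge mw_q^2).$$

**Theorem 4.4.** *Consider density estimation with the trigonometric basis.*

*(i) For arbitrary $I$, there is an estimator with $\mathcal R_i\le n^{-\alpha_i+o(1)}$ for each $i$ if and only if (E1) and (E2) hold.*

*(ii) For finite $I$ with all $s_i\neq1$, there is an estimator with $\mathcal R_i=O(n^{-\alpha_i})$ for each $i$ if and only if (E1), (E2) and (E3) hold.*

By Illustration 1, the minimax exponent of model $i$ is $s_i\wedge\alpha(p_i,s_i)$. Taking these exponents as targets gives the following criterion.

**Corollary 4.5.** *There is an estimator that is minimax up to a factor $n^{o(1)}$ in all models $(p_i,s_i)_{i\in I}$ if and only if no pair $i,j$ satisfies*
$$p_i<p_j\qquad\text{and}\qquad\frac{2p_i-1}{2p_i+1}<s_j<s_i\wedge1.$$

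**Illustration 2.** Suppose an estimator attains the optimal rate $n^{-2/3}$ on $\mathcal F_1^r$ for independent data. By (C.1) below, its maximal risk under $w^{3/4}$ is at least of order $n^{-4/7}$, even at the uniform density. The minimax rate under $w^{3/4}$ is $n^{-3/4}$ for every $p\ge7/2$.

**Remark.** In the processes used for Propositions 3.2(ii), 3.2(iii) and 4.3, each pair $(U_0,U_k)$, $k\ge1$, has a joint density of $L^2$ norm at most $3$. The obstructions to adaptation therefore persist under the joint density assumptions of Asin and Johannes.

### 4.2 Non-parametric regression

The proof of Proposition 4.2 uses the model only through Proposition 2.2. The conditions of Theorem 4.4 are therefore also sufficient in regression, with two error moments. We do not claim that they are necessary there, because the construction behind Proposition 4.3 alters the law of the design.

The regression lower bounds of Section 3 use the dependent error $V_i-f(U_i)$. They are not claimed for the submodel $V_i=f(U_i)$.

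**Conclusions and perspectives.** With a known envelope, adaptation to the smoothness costs at most a logarithmic factor, apart from the remainder $\bar w_n$, and Theorem 3.4 computes this factor. With an unknown polynomial envelope the cost in density estimation can be a power of $n$, and Theorem 4.4 describes all possible compromises. The analogues of Theorem 4.4 for general envelopes and for regression with a known design are not settled here.

## A Appendix: Proofs of Section 2

We use Berbee's (1979) lemma. On a sufficiently rich probability space, a random vector $W$ has a copy $W^*$ that is independent of a given $\sigma$-field $\mathcal G$ and satisfies $P(W\ne W^*)=\beta(\mathcal G,\sigma(W))$. The copy is measurable with respect to $\mathcal G$, $W$ and an independent uniform variable.

Applying the lemma successively, as in Viennet (1997), gives the following. Consider stretches such that the first begins at least $q$ time units after a time $i_0$, and each later one at least $q$ units after the end of its predecessor. The observations on these stretches have copies that are independent of each other and of $(Z_i)_{i\le i_0}$. Each copy differs from its original with probability at most $w_q$. The same holds for the process $(V_i,U_i)$.

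**Proof of Lemma 2.1.** For the first bound put $\Phi:=(\phi_j)_{j\in B}$ and $z:=1$. For the second put $\Phi:=\sum_{j\in B}u_j\phi_j$ and $z:=1/m$. Fix $q\ge1$ and set
$$H^2:=M^3\tau^2m,\qquad A:=N^{-1}\sum_{k<q}(w_k\wedge z)\ge z/N.$$

The variables $\sigma\epsilon_i\Phi(U_i)$ are centred and uncorrelated, with second moment at most $H^2z$. Their average therefore has expected norm at most $H\sqrt A$.

The variables $h_i:=V_i\Phi(U_i)$ satisfy $\|h_i\|\le H$ and $\mathbb E\|h_i\|^2\le H^2z$. Their covariances $\Gamma_k:=\mathbb E\langle h_0,h_k\rangle-\|\mathbb Eh_0\|^2$ are bounded in absolute value by $2H^2w_k$, by the definition of $\beta_k$, and by $H^2z$. Hence $|\Gamma_k|\le2H^2(w_k\wedge z)$.

Cut $T$ into consecutive pieces of length $q$, the last possibly shorter. Replace the odd pieces by independent copies, and likewise the even pieces. This changes the average of the $h_i$ by at most $2Hw_q$ in expected norm.

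The centred sum over a piece of length $l\le q$ has second moment at most $2l\sum_{k<q}|\Gamma_k|\le4lH^2NA$. Let $N'$ and $N''$ be the total lengths of the odd and the even pieces. The centred average of the copies then has expected norm at most
$$N^{-1}\big(\sqrt{N'}+\sqrt{N''}\big)\,2H\sqrt{NA}\le2\sqrt2\,H\sqrt A.$$
The three contributions add up to $H\{(1+2\sqrt2)\sqrt A+2w_q\}$, whose square is at most $19H^2(A+w_q^2)$. Take the infimum over $q$. ∎

**Proof of Proposition 2.2.** Put $y:=\langle\theta_B,\hat u\rangle$. The vector $y\hat u$ is the projection of $\theta_B$ onto a line through $0$ and $\tilde\theta$. Hence
$$\|\hat\theta_B-\theta_B\|^2\le\big(\|\theta_B\|^2\wedge\|\tilde\theta-\theta_B\|^2\big)+|\psi(\hat y)-y|^2.\tag{A.1}$$

*The direction.* Suppose three of the five averages lie within distance $x$ of $\theta_B$. Then the minimal radius in Step 1 is at most $2x$. The corresponding ball around $\tilde\theta$ contains three of the five averages, hence one of those within distance $x$ of $\theta_B$. Thus $\|\tilde\theta-\theta_B\|\le3x$.

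Let $\Omega_0$ be the event that the five stretches coincide with independent copies. Then $P(\Omega_0^c)\le5w_{N_0}\le5w_N$. Since $N_0\ge n/40$, Lemma 2.1 and Markov's inequality give
$$P\big(\|\tilde\theta-\theta_B\|>3x,\ \Omega_0\big)\le10\,\big(40c_0m\Delta(1,n)/x^2\big)^{3/2}.$$
Integrating shows that the first term in (A.1) has expectation at most $C\{m\Delta(1,n)+\rho^2w_N\}$. That term is also at most $\|\theta_B\|^2$.

*The length.* The vector $\hat u$ depends only on observations up to time $n/2$, and the stretches of Step 2 begin after time $n/2+N$. Couple them with copies that are independent of each other and of $\hat u$. Let $\Omega$ be the event that at most $K$ of the $4K$ copies differ from their originals. By Markov's inequality, $P(\Omega^c)\le4w_N$.

Put $\xi:=|\hat y-y|\mathbb 1_\Omega$. If $\xi>x$, then at least $2K$ of the original values deviate from $y$ by more than $x$, and so do at least $K$ of the copied ones. Condition on $\hat u$ and use Lemma 2.1, $N\ge n/(32K)$ and $\binom{4K}{K}\le16^K$:
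$$P(\xi>x)\le16^K\big(32c_0m\Delta(m,n/K)/x^2\big)^{K/2}=(\lambda/x^2)^{K/2}.$$
As $K\ge3$, integration gives, for every $t>0$,
$$\mathbb E\,\xi^2\mathbb 1\{\xi^2>t\}\le3\lambda(\lambda/t)^{K/2-1},\qquad\text{and hence}\qquad\mathbb E\xi^2\le4\lambda.\tag{A.2}$$

On $\Omega^c$ we have $|\psi(\hat y)-y|\le2\rho$. On $\Omega$, the assumption of (i) gives $|\psi(\hat y)-y|\le\xi+\sqrt t$. This proves (i).

For (ii), note that $\psi(\hat y)-\psi(\hat y-y)$ lies between $0$ and $y$. Hence $|\psi(\hat y)-y|\le\|\theta_B\|+\psi(\xi)$ on $\Omega$. Moreover $\psi(\xi)^2\le b\wedge\xi^2+\xi^2\mathbb 1\{\xi^2>t\}$, and (A.2) completes the proof. ∎

## B Appendix: Proofs of Section 3

### B.1 Upper bound

**Proof of Proposition 3.3.** We first check that $\|\theta_{B_\ell}\|^2\le\rho^2L(d_\ell)^{-3}$. This is clear for $\ell=0$. If $d_{\ell-1}=2^j$, then $d_\ell\le4d_{\ell-1}^2$ by the definition of a penalty. By (A2),
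$$L(d_\ell)^3\|\theta_{B_\ell}\|^2\le r^2\mathfrak A^2\,\frac{(2j+3)^3}{2^j+1}\le81r^2\mathfrak A^2\le\rho^2.$$
Also $K_\ell\le3L(d_\ell)\le n/16$, so Proposition 2.2 applies to each block. Its parameters satisfy $\lambda_\ell\le3c_1\Lambda_{d_\ell}$ and $N_\ell\ge n/(96L(d_\ell))$. The numbers $L(d_\ell)$ are distinct integers, so the terms $\rho^2L(d_\ell)^{-3}w_{N_\ell}$ add up to at most $\rho^2\bar w_n$.

Let $\ell^*$ be the first index with $d_{\ell^*}\ge m$. For $\ell\le\ell^*$ use part (i) with $t=\operatorname{pen}(d_\ell)$. By (C1), the other terms of that bound are at most $C\kappa\operatorname{pen}(d_\ell)$. From one block to the next the penalty grows by a factor of at most $8$. It grows by a factor of at least $2$, except possibly at the last block. Therefore
$$\sum_{\ell\le\ell^*}\operatorname{pen}(d_\ell)\le3\operatorname{pen}(d_{\ell^*})\le24\operatorname{pen}(m).$$

For $\ell>\ell^*$ use part (ii) with $b=0$ and $t=\operatorname{pen}(d_\ell)$. By (C2) we have $t\ge4\lambda_\ell$, so (3.1) gives
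$$\lambda_\ell(\lambda_\ell/t)^{K_\ell/2-1}\le\lambda_\ell d_\ell^{-2}\le Cv_1L(d_\ell)/d_\ell.$$
These terms add up to at most $Cv_1\le C\kappa\operatorname{pen}(m)$. Finally, the terms $\|\theta_{B_\ell}\|^2$ with $\ell>\ell^*$ and the coefficients beyond $\bar d$ contribute at most $\sum_{j>m}\theta_j^2$. ∎

### B.2 Lower bounds

**Burst processes.** Take a finite set of types $z$ and weights $\mu(z,l)\ge0$, $l\ge1$, with total sum $\mu\in(0,1/2]$. Take also laws $Q_z$ and $Q_\emptyset$ for $(V,U)$.

For each $(t,z,l)$ with $t\in\mathbb Z$, independently, create a Poisson number of *bursts* with mean $\mu(z,l)/l$. Each of them has type $z$ and covers the times $t,\dots,t+l-1$. If time $i$ is not covered, draw $(V_i,U_i)$ from $Q_\emptyset$. Otherwise choose one of the covering bursts uniformly and draw from the law $Q_z$ of its type. These choices and draws use independent auxiliary variables at each time.

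**Lemma B.1.** *Put $\omega:=(1-e^{-\mu})/\mu\in[3/4,1]$. The burst process is strictly stationary, with marginal law $e^{-\mu}Q_\emptyset+\omega\sum_{z,l}\mu(z,l)Q_z$, and*
$$\beta_k\le2\sum_z\sum_{l>k}\mu(z,l).$$

**Proof.** The construction is shift invariant. The numbers of bursts of the different types covering a given time are independent Poisson variables with means $\sum_l\mu(z,l)$. This gives the marginal law.

Now rebuild the variables at times $i\ge k$ after deleting all bursts that start at times $t\le0$. The rebuilt future is independent of the past. It differs from the true future only if a deleted burst reaches time $k$, which has probability at most $\sum_{z,l}(l-k)_+\mu(z,l)/l$. Compare both the joint law of past and future, and the product of their laws, with the joint law of the past and the rebuilt future. The triangle inequality gives the bound. ∎

**Fejér kernels.** For $m\ge4$ put $d:=\lfloor m/4\rfloor\ge m/8$ and $D:=2d$. The function
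$$F(x):=\sum_{|k|<D}(1-|k|/D)\,e^{2\pi\mathrm ikx}$$
is a probability density bounded by $D$. Its translates $F_a:=F(\cdot-a/D)$, $1\le a\le D$, sum to $D$. Let $\hat x$ be the discrete Fourier transform of $x\in\mathbb R^D$. Parseval's identity gives
$$\Big\|\sum_ax_aF_a\Big\|^2=\sum_{k=0}^{D-1}\Big\{\Big(1-\frac kD\Big)^2+\Big(\frac kD\Big)^2\Big\}|\hat x_k|^2\in\Big[\frac D2\|x\|^2,\ D\|x\|^2\Big].$$

For $1\le j\le d$ put $g_{j,+}:=F_{2j-1}$ and $g_{j,-}:=F_{2j}$. Put also $\bar g_j:=(g_{j,+}+g_{j,-})/2$ and $\chi_j:=(g_{j,+}-g_{j,-})/2$. Then $\sum_j\bar g_j=d$, $|\chi_j|\le\bar g_j$, and
$$\frac d2\sum_jx_j^2\le\Big\|\sum_jx_j\chi_j\Big\|^2\le d\sum_jx_j^2.\tag{B.1}$$
In both models, $F-1$ and all $\chi_j$ lie in the span of $\phi_1,\dots,\phi_m$. If $h$ lies in this span and $\|h\|^2\le r^2\mathfrak a_m$, then $f_\circ+h\in\mathcal F^r_{\mathfrak a}$.

**Slices of the envelope.** Fix $0<N\le n$. For $1\le j\le d$ and real $q>0$ define
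$$w_k^{(j)}:=\Big(w_k-\frac{j-1}d\Big)_+\wedge\frac1d,\qquad W_j(q):=\int_0^qw^{(j)}_{\lfloor x\rfloor}\,dx.$$
Then $\sum_jw_k^{(j)}=w_k$. The function $W_j(q)/q^2$ decreases continuously from $\infty$ to $0$, so there is $q_j>0$ with $q_j^2=NW_j(q_j)$. Put
$$\delta_j:=q_j/N=W_j(q_j)/q_j\le1/d,\qquad\text{so that}\qquad N\delta_j^2=W_j(q_j).$$

**Lemma B.2.** *We have $2\delta_1^2\ge\Delta(m,N)\wedge m^{-2}$ and $3\sum_j\delta_j^2\ge\Delta(1,N)\wedge m^{-2}$.*

**Proof.** For the first claim we may assume $\delta_1<1/d$. Put $q:=\lfloor q_1\rfloor$. By monotonicity, $w_q^{(1)}\le\delta_1<1/d$, so $q\ge1$ and $w_q\le\delta_1$. Hence $\Delta(m,N)\le W_1(q_1)/N+\delta_1^2=2\delta_1^2$.

For the second claim we may assume $\delta_j<1/d$ for all $j$. Let $l_j:=\#\{k\ge0:w_k\ge j/d\}$. Since $w_k^{(j)}=1/d$ for $k<l_j$, we have $q_j>l_j$ and thus $W_j(q_j)\ge l_j/d$. Since $w_k^{(j+1)}=0$ for $k\ge l_j$, we get
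$$W_{j+1}(\infty)\le l_j/d\le N\delta_j^2\qquad(j<d).$$
With $q$ as before, $\sum_{k<q}w_k\le N\delta_1^2+N\sum_j\delta_j^2$. Together with $w_q\le\delta_1$ this proves the claim. ∎

**Proof of Proposition 3.2.** *A family of processes.* Let $J=\{1\}$ or $J=\{1,\dots,d\}$. Put
$$\pi_{jl}:=w^{(j)}_{l-1}-w^{(j)}_l,\qquad h_{jl}:=1\wedge(l/q_j).$$
Then $\sum_l\pi_{jl}=1/d$, and summation by parts gives $\sum_l\pi_{jl}h_{jl}=\delta_j$.

For $\vartheta\in[0,1/2]^J$ consider the burst process with types $(j,\eta)\in J\times\{\pm1\}$ and weights
$$\mu\big((j,\eta),l\big):=\tfrac14\pi_{jl}(1+\eta\vartheta_jh_{jl}).$$
The total weight $\mu=|J|/(2d)$ does not depend on $\vartheta$, and Lemma B.1 gives $\beta_k\le w_k$. The function
$$g_\emptyset:=e^{\mu}\Big(1-\frac{\omega}{2d}\sum_{j\in J}\bar g_j\Big)$$
is a probability density bounded by $2$. The laws are chosen as follows.

* In density estimation, $U$ has density $g_\emptyset$ under $Q_\emptyset$ and density $g_{j,\eta}$ under $Q_{j,\eta}$.
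* In regression, $V=0$ and $U\sim g_\emptyset$ under $Q_\emptyset$. Under $Q_{j,\eta}$, draw a fair sign $\eta'$, and let $V=\eta\eta'$ and $U\sim g_{j,\eta'}$.

The law $Q_{j,\eta}$ has weight $\frac\omega4(1/d+\eta\vartheta_j\delta_j)$ in the marginal. Consequently the regression design is uniform, and in both models the function of interest is
$$f_\vartheta=f_\circ+\frac\omega2\sum_{j\in J}\vartheta_j\delta_j\chi_j,\qquad\|f_\vartheta-f_\circ\|_\infty\le\frac14.$$
By (B.1),
$$\frac d{16}\sum_{j\in J}(\vartheta_j-\vartheta_j')^2\delta_j^2\le\|f_\vartheta-f_{\vartheta'}\|^2\le d\sum_{j\in J}(\vartheta_j-\vartheta'_j)^2\delta_j^2.\tag{B.2}$$
Put $S:=d\sum_{j\in J}\delta_j^2$ and $\zeta^2:=(\varepsilon/4)\wedge(r^2\mathfrak a_m/S)$. Then $f_\vartheta\in\mathcal F^r_{\mathfrak a}$ for all $\vartheta\in\{0,\zeta\}^J$.

*Likelihood ratios.* The law $P_\vartheta$ of the sample is the image of the law of the bursts meeting $\{1,\dots,n\}$ under a Markov kernel that does not depend on $\vartheta$. Such bursts of length $l$ have $n+l-1$ possible starting times. For independent Poisson counts with means $x_i'$ against means $x_i$, the likelihood ratio has second moment $\exp\sum_i(x_i'-x_i)^2/x_i$.

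Suppose $\vartheta$ and $\vartheta'$ differ only in that $\vartheta_j=0$ and $\vartheta_j'=\zeta$. Using $h_{jl}/l\le1/q_j$, we obtain
$$\log\mathbb E_\vartheta\Big(\frac{dP_{\vartheta'}}{dP_\vartheta}\Big)^2\le\sum_l(n+l)\frac{\pi_{jl}}{2l}\zeta^2h_{jl}^2\le\frac{\zeta^2}2\Big(\frac n{q_j}+1\Big)\delta_j\le\zeta^2\frac nN.\tag{B.3}$$

*Part (i).* We follow Assouad's argument, with $J=\{1,\dots,d\}$, $N=n$ and $\varepsilon=1$. By (B.3), neighbouring laws have $\chi^2$ divergence at most $e^{1/4}-1<1$, hence total variation distance at most $1/2$.

Let $\tilde\vartheta\in\{0,\zeta\}^d$ minimise $\|f_{\tilde\vartheta}-\tilde f\|$. By the triangle inequality and (B.2),
$$\|\tilde f-f_\vartheta\|^2\ge\frac{d\zeta^2}{64}\sum_j\delta_j^2\,\mathbb 1\{\tilde\vartheta_j\ne\vartheta_j\}.$$
Under the uniform prior on $\vartheta$, each of these events has probability at least $1/4$. The maximal risk is therefore at least $\zeta^2S/256$. By Lemma B.2 this is at least $c\min(v_m,1/m,\mathfrak a_m)$, and (A2) allows us to drop the term $1/m$.

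*Part (ii).* Take $J=\{1\}$ and $N=n/L(m)$. The right-hand side of (B.3) is at most $\varepsilon L(m)/4\le\varepsilon\log m$. Put $G:=\|f_\zeta-f_\circ\|^2$ and $E:=\{\|\tilde f-f_\circ\|^2\ge G/4\}$.

If $P_\zeta(E)\le1/2$, the risk under $P_\zeta$ is at least $G/8$. Otherwise the Cauchy–Schwarz inequality gives $1/4\le m^\varepsilon P_0(E)$, so $m^\varepsilon$ times the risk under $P_0$ is at least $G/16$. Finally, (B.2), Lemma B.2 and (A2) give
$$G\ge\zeta^2S/16\ge c\,\varepsilon\,(\mathfrak a_m\wedge\Lambda_m).$$

*Part (iii).* We use an elementary fact. If two laws of the sample satisfy $P\ge\pi P'$ for some $\pi>0$, then for any functions $f,f'$
$$\pi^{-1}\mathbb E_P\|\tilde f-f\|^2+\mathbb E_{P'}\|\tilde f-f'\|^2\ge\tfrac12\|f-f'\|^2.\tag{B.4}$$

Assume $w_{2n}>0$. Use a single type, with bursts of length $2n$ and weight $\mu=w_{2n}/2$, so that $\beta_k\le w_k$. Under the law $Q$ of this type, $U$ is uniform, and $V=0$ in regression. Put $a:=\frac12\wedge r\sqrt{\mathfrak a_1}$. Under $Q_\emptyset$, let $U$ have density $1+a\phi_1$ in density estimation. In regression, let $U$ be uniform and $V=a\phi_1(U)$. The function of interest is then $f=f_\circ+e^{-\mu}a\phi_1\in\mathcal F^r_{\mathfrak a}$.

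With probability at least $1-e^{-\mu/2}\ge\mu/4$, one burst covers all of $\{1,\dots,n\}$. On this event the variables $(V_i,U_i)_{i\le n}$ are iid. from $Q$. Apply (B.4) with $\pi=\mu/4$, with $f'=f_\circ$, and with $P'$ the law of the corresponding independent sample. ∎

### B.3 Rates

**Proof of Theorem 3.4.** Part (i) follows from Propositions 3.1, 3.2(i) and 3.2(iii), together with the version of (3.2) for $v$.

For part (ii), (C1) and (C2) hold with $\kappa=m_\circ=1$. Apply Proposition 3.3 with $m=m_n$ and use (3.2). At $f_\circ$ apply it with $m=1$ and use $v_1^{\rm ad}=2v_1\le2R_n^{\rm ad}/m_n$.

For part (iii), add the three bounds of Proposition 3.2 at $m=m_n$. Since $v_{m_n}+\Lambda_{m_n}\le\mathfrak a_{m_n}$, the claim follows from (3.2). ∎

**Details for Illustration 1.** Let $w$ be summable. Letting $q\to\infty$ in the definition of $\Delta$ gives
$$v_m\le\frac mn\sum_kw_k,\qquad\Lambda_m\le\frac mn\,L(m)\Big(\frac2{\sqrt m}+\sum_{k\ge\sqrt m}w_k\Big).\tag{B.5}$$
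This proves the first row, and the minimax entry of the second.

Next let $w_k\asymp k^{-1}(\log k)^{-b}$ with $0\le b<2$, and let $n^c\le m\le n^{1/2-c}$ for some $c>0$. Then
$$\Delta\big(m,n/L(m)\big)\asymp(\log n)^{2-b}/n.$$
For the upper bound take $q=\lceil\sqrt n\rceil$. For the lower bound, the term $w_q^2$ suffices if $q\le n^{(1-c)/2}$. For larger $q$, the terms with $m\le k<n^{(1-c)/2}$ suffice. The same argument gives $\Delta(1,n)\asymp\log n/n$ when $b=0$. The indices $m_n$ lie in the stated range because $p>1/2$.

Finally let $w_k\asymp k^{-s}$ with $s<1$. Comparing $q$ with $N^{1/(1+s)}$ gives $\Delta(m,N)\asymp N^{-\gamma(s)}$ for $1\le m\le N^{\gamma(s)/2}$. This range again contains the relevant indices.

## C Appendix: Proofs of Section 4

**Proof of Corollary 4.1.** By (B.5), conditions (C1) and (C2) hold with $\kappa$ and $m_\circ$ independent of $n$. Monotonicity of $w$ gives $w_k=O(1/(k\log k))$, so $\rho^2\bar w_n=O(1/n)$. For large $n$ we have $\rho\ge9r\mathfrak A$, and a minimiser of $\mathfrak a_m\vee m/n$ lies in $[m_\circ,n/2]$. Apply Proposition 3.3. ∎

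**Proof of Proposition 4.2.** Fix the true model $j$ and write $s:=s_j$. Sums over $m$ run over the powers of two not exceeding $n$. The function $\psi_m$ in (4.1) is a shrinkage function. We apply Proposition 2.2 to the block $\{m,\dots,2m-1\}$, with $2m$ in place of $m$ and with $\rho^2=r^2/m$. Denote the corresponding value of $\lambda$ by $\lambda_m$.

By Section B.3, $\Delta(1,n)=O(n^{-\gamma(s)})$ for $s\ne1$, and there is an additional factor $\log n$ for $s=1$. Put $\ell_n':=(\log n)^2$ in case (i) and $\ell'_n:=1$ in case (ii). Then (2.1) gives
$$2m\Delta(1,n)+\lambda_m\le C\ell_n'\,m\,n^{-\gamma(s)}.\tag{C.0}$$
The terms $\rho^2w_N$ add up to $O((K/n)^{s\wedge1})$, which is $O(\ell_nn^{-\alpha_j})$ by (E1). Condition (E1) also gives $\gamma_i\le\gamma(s_i)\le1$ for every $i$.

*Low frequencies.* Let $m\le m^*:=n^{\alpha_j/(2p_j)}$. The term $i=j$ in (4.1) shows that $|\psi_m(x)-x|^2\le t_{jm}$ for $|x|\le rm^{-p_j}$. By Proposition 2.2(i) and (C.0), the remaining terms for these blocks add up to at most
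$$C\sum_{m\le m^*}t_{jm}\le C\ell_n\,m^*n^{-\gamma_j}=C\ell_n\,n^{-\alpha_j}.$$

*High frequencies.* We separate the models whose thresholds dominate the noise of model $j$. In case (i) put $I_1:=\{i:\gamma_i\le\gamma(s)\}$. In case (ii) put $I_1:=I$ if $s>1$, and $I_1:=\{i:\gamma_i<\gamma(s)\}$ if $s<1$.

Every $i\notin I_1$ satisfies $\alpha_j\le\alpha(p_i,s)$. In case (i) we have $\alpha_i>\alpha(p_i,s)$, and the claim follows from (E2). In case (ii) we have $s<1$ and $\alpha_i\ge\alpha(p_i,s)$. Then (E3) forces $\alpha_j\le\alpha_i$, and (E2) applies again. By continuity, $p_*:=\inf_{i\notin I_1}p_i\ge1/2$ also satisfies $\alpha_j\le\alpha(p_*,s)$.

For $m>m^*$ apply Proposition 2.2(ii) with
$$t_m:=\inf_{i\in I_1}t_{im},\qquad b_m:=r^2m^{-2p_*}.$$
Here $t_m:=\infty$ if $I_1$ is empty, and $b_m:=0$ if $I_1=I$. The coefficients of index greater than $m^*$, including those not estimated, contribute at most $Cr^2(m^*)^{-2p_j}=Cr^2n^{-\alpha_j}$. By (C.0) and the summation of two geometric series,
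$$\sum_mb_m\wedge\lambda_m\le C\ell_n'\,n^{-\alpha(p_*,s)}\le C\ell_n\,n^{-\alpha_j}.$$

It remains to bound $\sum_{m>m^*}\lambda_m(\lambda_m/t_m)^{K/2-1}$. Since $\sum_m\lambda_m=O(n)$ and $\alpha_j<1$, it suffices to show that $(\lambda_m/t_m)^{K/2-1}=O(n^{-2})$ uniformly in $m>m^*$.

In case (i), (C.0) gives $\lambda_m/t_m\le C/\log n$. This is enough because $K/2-1\ge\frac12\log n$.

In case (ii) we have $\lambda_m/t_m\le C_Kn^{-\eta}$ for some $\eta>0$ that does not depend on $K$. For $s<1$ this follows from (C.0) and the finiteness of $I_1$. For $s>1$ it follows from $t_m\ge m/n$, $m>m^*$ and
$$\lambda_m\le\frac{c_1K}n\sum_k(2mw_k\wedge1)\le C_K\,\frac{m^{1/s}}n.$$
Choose $K$ so that $\eta(K/2-1)\ge2$ for each of the finitely many models $j$. ∎

**Proof of Proposition 4.3.** Assume $w_q>0$, and take $D$ and $F$ from Section B.2. Put
$$\mu:=\tfrac12\min\big\{w_q,\ 1/D,\ r\sqrt{\mathfrak a_m/D}\big\},\qquad f_1:=1-(e^\mu-1)(F-1).$$
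We have $\mu\le e^\mu-1\le2\mu$ and
$$\|F-1\|^2=\frac{(D-1)(2D-1)}{3D}\in[D/4,\,D].$$
Hence $f_1$ is a density bounded by $2$ and belongs to $\mathcal F^r_{\mathfrak a}$. By (A2),
$$\|f_1-1\|^2\ge\mu^2D/4\ge c\,(\mathfrak a_m\wedge mw_q^2).$$

Consider the burst process with one type, length $q$ and weight $\mu$. Let $U$ have density $F$ at covered times and density $f_1$ at uncovered times. By Lemma B.1, $\beta_k\le w_q\mathbb 1\{k<q\}\le w_k$, and the marginal density is
$$e^{-\mu}f_1+(1-e^{-\mu})F=1.$$
No burst meets $\{1,\dots,n\}$ with probability $\exp(-(n+q-1)\mu/q)\ge\exp(-nw_q/q)$. On this event the sample is iid. from $f_1$. Apply (B.4) with $f=1$, $f'=f_1$ and $\pi=\exp(-nw_q/q)$. ∎

**Proof of Theorem 4.4.** Sufficiency is Proposition 4.2. For necessity, let $s<1$ and $1\le x\le\sqrt n$. Apply Proposition 4.3 with
$$q=\big\lceil(n/x)^{1/(1+s)}\big\rceil,\qquad m=\big\lceil(n/x)^{\gamma(s)/(2p+1)}\big\rceil.$$
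Then $nw_q^s/q\le x$ and $(w^s_q)^2\ge c(x/n)^{\gamma(s)}$. For large $n$ we obtain
$$\mathcal R[\tilde f\,|\,\mathcal F_p^r,w^\infty]+e^x\,\mathcal R[\tilde f\,|\,\{f_\circ\},w^s]\ge c\,(x/n)^{\alpha(p,s)}.\tag{C.1}$$
Independent samples obey every envelope, and $f_\circ$ belongs to every ellipsoid. Hence, whenever $s_j<1$,
$$\mathcal R_i[\tilde f]+e^x\,\mathcal R_j[\tilde f]\ge c\,(x/n)^{\alpha(p_i,s_j)}.\tag{C.2}$$

Suppose that $\mathcal R_i[\tilde f]\le n^{-\alpha_i+o(1)}$ for each $i$. Proposition 3.2(iii) gives $\alpha_i\le s_i$. Proposition 3.2(i), applied with $w^\infty$, gives $\alpha_i\le2p_i/(2p_i+1)$, which implies (E2) when $s_j\ge1$. When $s_j<1$, (E2) follows from (C.2) with $x=1$. Taking $i=j$ in (E2) completes the proof of (E1).

Suppose now that $\mathcal R_i[\tilde f]=O(n^{-\alpha_i})$ for each $i$ and that (E3) fails. Then some pair satisfies $s_j<1$ and $\alpha_j>\alpha_i\ge\alpha(p_i,s_j)$. Take $x=(\alpha_j-\alpha_i)\log n$ in (C.2). The left-hand side is $O(n^{-\alpha(p_i,s_j)})$, whereas the right-hand side exceeds this order by a power of $\log n$. This is a contradiction. ∎

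**Proof of Corollary 4.5.** Take $\alpha_i=s_i\wedge\alpha(p_i,s_i)$, so that (E1) holds. Condition (E2) fails for a pair exactly when
$$\gamma(s_j)<\gamma(s_i),\qquad p_i<p_j,\qquad s_i\wedge s_j>\alpha(p_i,s_j).$$
The first inequality means $s_j<s_i\wedge1$. Given this, the third reads $1+s_j>4p_i/(2p_i+1)$. ∎

**Proof of the Remark.** Given the bursts and the choices among them, the $U_i$ are independent, with random densities $G_i$. In the three constructions concerned, $G_i\le2$ except on an event of probability at most $1/D$, on which $G_i\le D$. Thus $\mathbb E\|G_i\|^2\le3$. The joint density of $(U_0,U_k)$ is $\mathbb E[G_0\otimes G_k]$, and its norm is at most $\mathbb E(\|G_0\|\,\|G_k\|)\le3$. ∎

## References

Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

Asin, N. and Johannes, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

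Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or $\beta$-mixing regression via model selection. *Ann. Statist.* 29, 839–875.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts 112, Amsterdam.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM Probab. Stat.* 6, 211–238.

Cox, D. R. (1984). Long-range dependence: a review. In *Statistics: An Appraisal*, Iowa State University Press, 55–74.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

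Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Stat.* 11. arXiv:1605.05055.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lerasle, M. (2009). Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. *Math. Methods Statist.* 18, 59–83.

Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* 39, 1852–1877.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

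Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107, 467–492.
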